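\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\W}{\mathbf{W}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}
\title{A Phase Transition in Measurement Design\\ for Detecting Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how $m$ linear measurements should be chosen to detect a $k$-sparse signal in $\mathbb{R}^N$ whose support is random and whose values are least favorable. The criterion is the average signal-to-noise ratio (SNR) of Zahedi, Pezeshki, and Chong, whose maximization they left open for every $k\ge2$. Let $v=(N-m)/(m(N-1))$. For $k=o(m)$, and $N/m\ge2$ either an integer or large, we prove that the smallest possible relative loss of SNR is asymptotically $\min\{\binom k2v,\,2\sqrt{kv}\}$. The optimal design changes abruptly at $k_*=(16/v)^{1/3}$, which is of order $m^{1/3}$. Below this level it is optimal to repeat one orthonormal basis. Among uniform tight frames this design is the exact and unique optimum for all $k\le(1-\varepsilon)k_*$, when $m$ is large and divides $N$. Above $k_*$ a random projection is asymptotically optimal. No design is optimal on both sides, and a design that is optimal below $k_*$ loses all of its SNR once $k\gg\sqrt m$.
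\end{abstract}
\end{frontmatter}

\section{Introduction}

Compressed sensing shows that a sparse signal can be \emph{recovered} from few linear measurements, and that random measurements serve this purpose well. Deciding whether a sparse signal is \emph{present} is a different task. Early work on it analyzed standard detectors under random measurements (see, e.g., \cite{daven,haupt}). Zahedi, Pezeshki, and Chong \cite{zpc} asked instead which measurements are best. One of their two criteria is the average, over a random support, of the smallest SNR on that support. For $2$-sparse signals and uniform tight frames, they reduced its maximization to the minimization of \emph{sum-coherence}. They left open the construction of the minimizers, the problem without uniformity, and all sparsity levels $k>2$.

The criterion is the expected smallest eigenvalue of the Gram matrix of $k$ random columns. Two lines of work bear on it, and they suggest opposite answers. The first favors incoherent frames. Tropp \cite{tropp} proved that their random subframes are well conditioned. Haikin, Zamir, and Gavish \cite{hzg} observed that random subframes of equiangular tight frames have the spectra of random projections (see \cite{kunisky} for limit theorems). They also proved that such frames minimize low-order moments \cite{hzg2}, and these frames are conjectured to be optimal more generally when $k$ is proportional to $m$ \cite{hgmz}. The second line favors repetition. Ehler and Okoudjou \cite{eo} proved that, when $m$ divides $N$, the sum of absolute inner products of $N$ unit vectors in $\mathbb{R}^m$ is minimized by repeating an orthonormal basis.

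To our knowledge, neither line determines the optimal average SNR for $k>2$. How large can it be? Which designs attain it? Can one design serve all sparsity levels? We answer these questions for $k=o(m)$. The next section describes the answers.

\section{Problem Statement and Main Contributions}\label{sec:problem}

We use the model of \cite{zpc}. From $\mathbf y=\bm\Phi\mathbf x$, with $\bm\Phi\in\mathbb{R}^{m\times N}$, we test
\[
\mathcal H_0:\ \mathbf x=\mathbf n\qquad\text{against}\qquad \mathcal H_1:\ \mathbf x=\bm\Psi\bm\theta+\mathbf n .
\]
Here $\mathbf n\sim\mathcal N(\mathbf 0,\I/N)$, the matrix $\bm\Psi$ is orthogonal and known, and $\bm\theta$ is an unknown $k$-sparse unit vector. Any $\bm\Phi$ of full rank can be whitened without losing information, so we take $\bm\Phi\bm\Phi^\top=\I$. The SNR is then $N\|\C\bm\theta\|^2$, where $\C=\bm\Phi\bm\Psi$. We call any real $m\times N$ matrix with $\C\C^\top=\I$ a \emph{design}. Its columns form a tight frame, and the design is \emph{uniform} if they have equal norms.

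Put $\G=(N/m)\C^\top\C$. Let $T$ be a uniformly random $k$-subset of $\{1,\dots,N\}$, and let $\G_T$ be the corresponding principal submatrix. The smallest SNR on $T$ is $m\lmin(\G_T)$. The average SNR is therefore $m(1-L_k(\C))$, where
\[
L_k(\C)=1-\E\,\lmin(\G_T)
\]
is the \emph{loss}. Let $L_k^*$ be its minimum over all designs. Throughout, $N\ge2m$ and $m\ge2$. Asymptotic statements refer to arbitrary sequences with
\begin{equation}\label{regime}
m\to\infty,\qquad N\ge 2m,\qquad 2\le k=o(m).
\end{equation}
The results involve the square $v$ of the Welch bound \cite{welch} and three quantities derived from it:
\[
v=\frac{N-m}{m(N-1)},\qquad \beta=\binom k2v,\qquad \delta=2\sqrt{kv},\qquad k_*=\Big(\frac{16}{v}\Big)^{1/3}.
\]
Note that $\beta/\delta=(1-1/k)(k/k_*)^{3/2}$.

When $m$ divides $N$, a \emph{folding design} is one whose columns are $N/m$ copies of an orthonormal basis, scaled by $\sqrt{m/N}$, with arbitrary order and signs. It simply adds the coordinates of $\bm\theta$ in $m$ bins.

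\emph{The optimal SNR.} We show (Theorem~\ref{thm:value}) that
\begin{equation}\label{main}
L_k^*=(1+o(1))\min\{\beta,\delta\}
\end{equation}
whenever $N/m\to\infty$, or $m$ divides $N$, or $k\ge k_*$. In the remaining cases we determine $L_k^*$ within a factor $1+5m/N+o(1)$. The two terms have a simple origin. In a uniform design the off-diagonal entries of $\G$ have mean square $v$. Folding puts all of this on a few parallel pairs, and $T$ contains such a pair with probability about $\beta$. A random projection spreads it evenly, and then loses about $\delta$ on a typical support. We prove that no compromise does better.

\emph{The optimal design.} Below $k_*$ we obtain an exact solution (Theorem~\ref{thm:exact}). If $m$ is large and divides $N$, folding designs are the only optimal uniform designs for every $k$ with $2\le k\le(1-\varepsilon)k_*$. They are no longer optimal at $(1+\varepsilon)k_*$.

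\emph{The price of lexicographic optimization.} The method of \cite{zpc} optimizes each sparsity level among the solutions for the previous one. When $m$ divides $N$, it selects exactly the folding designs (Theorem~\ref{thm:two}). It is thus asymptotically lossless up to $k_*$. Beyond $k_*$ it fails, and so does every design that attains \eqref{main} at a level $k\le(1-\varepsilon)k_*$ (Theorem~\ref{thm:structure}).

\section{The Average-case Problem in Terms of the Gram Matrix}

Write $q=N/m$, $p=k/N$, $\sigma=\sqrt{kv}=\delta/2$, $\G=(g_{ij})$, $\W=\G-\I$, and $d_i=g_{ii}-1$. The symbols $\E_i$ and $\E_{ij}$ denote averages over indices and over pairs of distinct indices. We write $\E[X;\mathcal A]$ for $\E[X\mathbf 1_{\mathcal A}]$. Since $\G^2=q\G$ and $v=(q-1)/(N-1)$,
\begin{equation}\label{basic}
\|\W\|=q-1,\qquad \tfrac1{2m}\le v\le\tfrac1m,\qquad p(q-1)\le\sigma^2,\qquad pq\le2\sigma^2 .
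\end{equation}
We have $\E_id_i=0$ and $|d_i|\le q-1$. The diagonal of $\G^2=q\G$ gives
\begin{equation}\label{row}
\sum_{j\ne i}g_{ij}^2=(1+d_i)(q-1-d_i)\le(q-1)(1+|d_i|).
\end{equation}
Averaging the equality gives $\E_{ij}g_{ij}^2=v-\E_id_i^2/(N-1)$, and so
\begin{equation}\label{welch}
v(1-\E_i|d_i|)\le\E_{ij}g_{ij}^2\le v .
\end{equation}

The loss is the expectation of a nonnegative variable:
\[
L_k=\E\Delta,\qquad \Delta=\tfrac1k\tr\G_T-\lmin(\G_T)\ge0 .
\]
By interlacing, $L_k$ is nondecreasing in $k$. Also $L_2=\E_{ij}\big(g_{ij}^2+(d_i-d_j)^2/4\big)^{1/2}$. With Jensen's inequality in $j$, this yields
\begin{equation}\label{pairs}
\E_{ij}|g_{ij}|\le L_k,\qquad \E_i|d_i|\le2L_k .
\end{equation}
For a uniform design, splitting $\W_T$ into pairs as in \cite{zpc} gives
\begin{equation}\label{upper}
L_k\le\E\|\W_T\|\le\binom k2\E_{ij}|g_{ij}| .
\end{equation}

We often use one sampling fact without comment. Conditioned on containing some given indices, $T$ contains $h$ other given indices with probability at most the unconditional one, which is at most $p^h$.

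\section{Solution to the Average-case Problem}

\subsection{Sparsity Level $k=2$}

\begin{thm}\label{thm:two}
Every design has $L_2\ge v$, with equality if and only if it is a folding design. For every $N\ge2m$ there is an explicit uniform design with $L_2=\E_{ij}|g_{ij}|\le(1+5/q)v$.
\end{thm}

\begin{proof}
Write the columns of $\sqrt q\,\C$ as $\omega_i\mathbf u_i$, with $\omega_i\ge0$ and $\|\mathbf u_i\|=1$. The larger eigenvalue of $\G_{\{i,j\}}$ is at least $\omega_i\omega_j$. So the smaller one is at most $\omega_i\omega_j(1-\langle\mathbf u_i,\mathbf u_j\rangle^2)$. The sum of this bound over all $i,j$ is
\[
\Big(\sum_i\omega_i\Big)^2-\Big\|\sum_i\omega_i\mathbf u_i\mathbf u_i^\top\Big\|_F^2
\le\Big(1-\frac1m\Big)\Big(\sum_i\omega_i\Big)^2\le\Big(1-\frac1m\Big)N^2 .
\]
Dividing by $N(N-1)$ gives $L_2\ge v$. Equality forces all $\omega_i=1$. In that case $L_2=\E_{ij}|g_{ij}|$ and $v=\E_{ij}g_{ij}^2$, so equality holds exactly when all $|g_{ij}|\in\{0,1\}$. The columns then fall into mutually orthogonal classes of parallel vectors, each of size $q$ by \eqref{row}. This is a folding design.

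For the second claim we use the spectral tetris frame of \cite{tetris}. Build a matrix $\A$ with unit columns, row by row, giving each row squared norm $q$. In row $j$, append as many columns $\mathbf e_j$ as fit. If an amount $2x\in(0,1)$ remains, append the two columns $\sqrt x\,\mathbf e_j\pm\sqrt{1-x}\,\mathbf e_{j+1}$. They keep the rows orthogonal and add less than $2\le q$ to row $j+1$. Nothing remains in the last row, because $mq$ is an integer. Thus $\A/\sqrt q$ is a uniform design.

Each row has at most four entries other than $0$ and $1$, and $|a|-a^2\le1/4$. So each row has $\ell_1$-norm at most $q+1$, and $\sum_{i\ne j}|g_{ij}|\le m(q+1)^2-N$. Hence $\E_{ij}|g_{ij}|\le v(q+1+1/q)/(q-1)\le(1+5/q)v$.
\end{proof}

\textit{Remark 1:} For uniform designs, the first claim is contained in \cite{eo}. In the normalization of \cite{zpc}, Theorem~\ref{thm:two} places the minimum sum-coherence between $(N-m)/2$ and $(1+5m/N)(N-m)/2$.

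\subsection{Sparsity Level $k>2$}

We first need to know what small entries cost. The next lemma is a bound of Alon--Boppana type \cite{nili} for a random principal submatrix of a deterministic matrix. Its proof uses the Schur complement recursion of random matrix theory \cite{bs} as an inequality.

\begin{lem}\label{lem:edge}
Let $k\to\infty$ and $p=k/N\to0$. Let $\HH=\D+\B$ be symmetric $N\times N$ matrices with entries at most $k^{1/4}$ in absolute value, where $\D$ is diagonal and $\B$ has zero diagonal. Put $r_i=p\sum_jB_{ij}^2$. If $\max_ir_i\le2$ and $p\|\B\|\to0$, then with probability tending to one,
\[
\lmin(\HH_T)\le\E_iD_{ii}-2\,\E_i\sqrt{r_i}+o(1).
\]
\end{lem}

{\em Proof.} See Appendix A.

\medskip
We now show that the costs of large and small entries add. Suppose that $k$ is constant or tends to infinity. Choose $K\to\infty$ so slowly that $K^2\sigma\to0$, and also $K^8\le k$ if $k\to\infty$. Call an index $i$ \emph{regular} if $|d_i|\le K\sigma$. Call a pair of regular indices \emph{heavy} if $|g_{ij}|>K^2\sigma$, and \emph{light} otherwise. Define their shares $\eta$ and $\alpha$ by
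\[
\eta v=\E_{ij}[g_{ij}^2;\text{heavy}],\qquad \alpha v=\E_{ij}[g_{ij}^2;\text{light}].
\]

\begin{lem}\label{lem:key}
If $L_k=O(\min\{\beta,\delta\})$, then $\eta+\alpha\to1$ and
\begin{align}
L_k&\ge(1-o(1))\binom k2\E_{ij}[\,|g_{ij}|;\mathrm{heavy}]+(\alpha-o(1))_+\,\delta\label{key1}\\
&\ge(1-o(1))\,\eta\beta+(\alpha-o(1))_+\,\delta .\label{key2}
\end{align}
\end{lem}

\begin{proof}
Regular pairs have $|g_{ij}|\le1+K\sigma$, so \eqref{key1} implies \eqref{key2}. Note that $L_k=O(\sigma)$ and $\sigma\to0$.

\emph{Step 1: irregular indices.} By \eqref{pairs}, $\E_i|d_i|=O(\sigma)$, so the irregular indices form a fraction $O(1/K)$. By \eqref{row}, pairs containing one contribute at most $2v\,\E_i[1+|d_i|;\text{irregular}]=o(v)$ to $\E_{ij}g_{ij}^2$. Now \eqref{welch} gives $\eta+\alpha\to1$.

\emph{Step 2: heavy pairs.} Let $Z$ count the heavy pairs in $T$. Let $U=\frac1k\sum_{i\in T}(-d_i)_+$, so that $\E U\le L_k$. If $T$ contains a heavy pair $e$, with entry $g_e$, then $\lmin(\G_T)\le1+K\sigma-|g_e|$. Therefore
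\begin{equation}\label{heavy}
\Delta\ge|g_e|-K\sigma-U .
\end{equation}
Markov's inequality for $\Delta+U$ gives $\Prob(Z\ge1)=O(K^{-2})$.

By \eqref{basic} and \eqref{row}, each index lies in at most $2/(pK^4)$ heavy pairs. For a heavy pair $e$ we thus have $\E[Z-1\mid e\subset T]\le4K^{-4}+\E Z$. The second moment inequality gives
\begin{equation}\label{second}
\Prob(Z\ge1)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{\E Z}{1+4K^{-4}+\E Z},
\end{equation}
so $\E Z\to0$. Hence $\Prob(Z=1\mid e\subset T)\to1$ uniformly in $e$. Also $\E[U\mid e\subset T]\le K\sigma+L_k$. Since $|g_e|>K^2\sigma$, \eqref{heavy} yields $\E[\Delta;Z=1\mid e\subset T]\ge(1-o(1))|g_e|$. Summing over $e$,
\begin{equation}\label{heavycost}
\E[\Delta;Z=1]\ge(1-o(1))\binom k2\E_{ij}[\,|g_{ij}|;\text{heavy}].
\end{equation}

\emph{Step 3: light pairs.} If $k$ is constant, then $L_k=O(v)$, and \eqref{pairs} gives $\alpha v\le K^2\sigma L_k=o(v)$. So \eqref{heavycost} already proves \eqref{key1}.

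Let $k\to\infty$. Let $D_{ii}$ be $d_i/\sigma$ clipped to $[-K,K]$. Let $B_{ij}=g_{ij}/\sigma$ on light pairs and $B_{ij}=0$ elsewhere. By \eqref{basic} and \eqref{row}, $r_i\le1+K\sigma$. Since $\E_ir_i=\alpha(N-1)/N$, it follows that $\E_i\sqrt{r_i}\ge\alpha-o(1)$.

The matrix $\sigma\B$ is the restriction of $\W$ to regular indices, minus its diagonal and its heavy entries. The heavy entries have absolute row sums at most $2(q-1)/(K^2\sigma)$. Thus
\[
p\|\B\|\le\sigma+pK+2K^{-2}\to0,
\]
and Lemma~\ref{lem:edge} applies to $\HH=\D+\B$. The variance of $\frac1k\tr\D_T$ is at most $K^2/k$. So with probability tending to one,
\begin{equation}\label{spreadH}
\tfrac1k\tr\D_T-\lmin(\HH_T)\ge2\alpha-o(1).
\end{equation}
With probability tending to one we also have $Z=0$, $U\le K\sigma/2$, and a nonempty set $T'$ of regular indices in $T$. Assume all these events.

If some $i\in T$ has $d_i<-K\sigma$, then $\Delta\ge-U-d_i\ge K\sigma/2\ge\delta$. Otherwise $\tr\W_T\ge\sigma\tr\D_T$, and $\sigma\HH_T$ is the direct sum of $\W_{T'}$ and $K\sigma\I$. Then $\lmin(\W_T)\le\lmin(\W_{T'})=\sigma\lmin(\HH_T)$, and \eqref{spreadH} gives $\Delta\ge(\alpha-o(1))\delta$. As $\Delta\ge0$ always, we obtain $\E[\Delta;Z=0]\ge(\alpha-o(1))_+\delta$. Adding \eqref{heavycost} proves \eqref{key1}.
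\end{proof}

The value $\delta$ is attained by random designs.

\begin{lem}\label{lem:random}
Assume \eqref{regime} and $k\ge k_*$. In each of the following cases $\E\|\W_T\|\le(1+o(1))\delta$, where the expectation is over both $T$ and the design.
\begin{itemize}
\item[(a)] $\C$ consists of $m$ rows of a Haar orthogonal matrix of order $N$.
\item[(b)] $m$ divides $N$, $k=o(\sqrt m)$, and $\sqrt q\,\C$ is the concatenation of $q$ independent Haar orthogonal matrices of order $m$. This design is uniform.
\end{itemize}
\end{lem}

{\em Proof.} See Appendix B.

\begin{thm}\label{thm:value}
Under \eqref{regime}, $L_k^*\ge(1-o(1))\min\{\beta,\delta\}$. If $N/m\to\infty$, or $m$ divides $N$, or $k\ge k_*$, then
\[
L_k^*=(1+o(1))\min\Big\{\binom k2v,\ 2\sqrt{kv}\Big\}.
\]
In all cases $L_k^*\le(1+5m/N)\beta$. The same statements hold for the minimum of $\E\|\G_T-\I\|$ over all designs.
\end{thm}

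\begin{proof}
If the lower bound failed, it would fail along a subsequence on which $k$ is constant or tends to infinity. On that subsequence Lemma~\ref{lem:key} applies, and \eqref{key2} with $\eta+\alpha\to1$ gives a contradiction.

For $k\le k_*$ the minimum is $\beta$, and the upper bounds follow from \eqref{upper} and Theorem~\ref{thm:two}. For $k\ge k_*$ the minimum is $(1+o(1))\delta$, and Lemma~\ref{lem:random}(a) applies. All upper bounds were proved for $\E\|\W_T\|$, which is at least $L_k$.
\end{proof}

\subsection{Necessary Conditions for Optimality}

The transition is discontinuous. On one side almost all of $\E_{ij}g_{ij}^2$ comes from nearly parallel pairs, and on the other side from nearly orthogonal pairs.

\begin{thm}\label{thm:structure}
Fix $\varepsilon>0$. Assume \eqref{regime}, and consider designs with $L_k\le(1+o(1))\min\{\beta,\delta\}$. Then $\E_{ij}g_{ij}^2=(1-o(1))v$, and the following hold.
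\begin{itemize}
\item[(a)] If $k\le(1-\varepsilon)k_*$, then $\E_{ij}[g_{ij}^2;|g_{ij}|\le w]=o(v)$ for every fixed $w<1$. Moreover, $L_{k'}\to1$ whenever $k'/\sqrt m\to\infty$.
\item[(b)] If $k\ge(1+\varepsilon)k_*$, then $\E_{ij}[g_{ij}^2;|g_{ij}|>\omega\delta]=o(v)$ whenever $\omega\to\infty$.
\end{itemize}
In particular, no sequence of designs attains \eqref{main} both at a level as in (a) and at a level as in (b).
\end{thm}

\begin{proof}
The first claim follows from \eqref{welch} and \eqref{pairs}. For the rest we may pass to a subsequence and use Lemma~\ref{lem:key}.

In case (b), $\beta\ge(1+\varepsilon)\delta$ eventually, so \eqref{key2} forces $\eta\to0$. Choosing $K^2\le\omega$ proves the claim.

In case (a), $\beta\le(1-\varepsilon)\delta$, so \eqref{key2} forces $\alpha\to0$ and $\eta\to1$. Then \eqref{key1} gives $\E_{ij}[\,|g_{ij}|;\text{heavy}]\le(1+o(1))v$. Hence
\[
\E_{ij}\big[(1+K\sigma)|g_{ij}|-g_{ij}^2;\ \text{heavy}\big]=o(v).
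\]
The integrand is nonnegative, and it is at least $(1-w)g_{ij}^2$ when $|g_{ij}|\le w$. Pairs that are not heavy contribute only $o(v)$. This proves the first part of (a).

Now fix $w\in(1/2,1)$. By monotonicity we may take $k'=o(m)$. The regular pairs with $|g_{ij}|>w$ form a fraction at least $v/3$ of all pairs, and each index lies in at most $8(q-1)$ of them. Their expected number in a random $k'$-subset tends to infinity. As in \eqref{second}, the subset contains one of them with probability tending to one, and then $\lmin\le1-w+o(1)$. On every subset, $\lmin$ is at most $1$ plus the average of $|d_i|$ over that subset, and $\E_i|d_i|\to0$. Thus $\liminf L_{k'}\ge w$, and we let $w\to1$.

The last claim follows by taking $\omega=\delta^{-1/2}$ in (b).
\end{proof}

\section{Exact Solution Below the Critical Sparsity Level}

By the Cauchy--Binet formula, the expected determinant of $\G_T$ is the same for all designs (see, e.g., \cite{cc}):
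\begin{equation}\label{det}
\E\det\G_T=P_k:=q^k\binom mk\Big/\binom Nk=\prod_{j=0}^{k-1}\Big(1-\frac{j(q-1)}{N-j}\Big).
\end{equation}
For $k=o(\sqrt m)$ we have $1-P_k=(1+o(1))\beta$. For a folding design, $\lmin(\G_T)$ and $\det\G_T$ both equal the indicator that $T$ contains no parallel pair. Its average SNR is therefore exactly $mP_k$.

\begin{thm}\label{thm:exact}
For each $\varepsilon>0$ there is $m_0$ with the following property. If $m\ge m_0$, $N\ge2m$, and $2\le k\le(1-\varepsilon)k_*$, then every uniform design satisfies
\[
\E\,\lmin(\G_T)\le P_k,
\]
with equality if and only if it is a folding design.
\end{thm}

\begin{proof}
Suppose not. Then there is a sequence of uniform designs with $m\to\infty$, none of them folding, such that
\[
\E F\le0,\qquad\text{where }F=\det\G_T-\lmin(\G_T).
\]
These designs have $L_k\le1-P_k=(1+o(1))\beta$. Note that $k^3v\le16$, $k\sigma\le4$, and $k^2v\to0$. By uniformity, $\Delta=-\lmin(\W_T)$.

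Call a pair \emph{large} if $|g_{ij}|>1/10$, and let $Z$ now count the large pairs in $T$. Let $\B$ be $\W$ with its large entries replaced by zero, and put $\alpha=\E_{ij}B_{ij}^2/v$. Theorem~\ref{thm:structure}(a) gives $\alpha\to0$.

Conditioned on any pair $e\subset T$, the sum of $g_{ij}^2$ over the other pairs of $T$ has expectation at most $2kv+\beta\to0$. So, uniformly in $e$,
\begin{equation}\label{alone}
\Prob(T\text{ contains a large pair other than }e\mid e\subset T)\to0 .
\end{equation}

We also use that every positive semidefinite matrix $\mathbf M$ with unit diagonal satisfies
\begin{equation}\label{detbound}
\det\mathbf M\ge1-\|\mathbf M-\I\|_F^2 .
\end{equation}
This is trivial unless $\|\mathbf M-\I\|_F<1$. In that case the eigenvalues $1+\mu_i$ have $|\mu_i|<1$ and $\sum\mu_i=0$. Hence $\det\mathbf M=\prod(1+\mu_i)e^{-\mu_i}\ge\prod(1-\mu_i^2)\ge1-\sum\mu_i^2$.

\emph{Step 1: supports with a large pair.} Let $e\subset T$ be large, and put $w_e=|g_e|$. If $w_e<1$, replace its two columns in $\sqrt q\,\C$ by an orthonormal basis of their span. Call the new Gram matrix $\widetilde\G_T$, and put $f_e=\|\widetilde\G_T-\I\|_F^2$. Then $\det\G_T=(1-w_e^2)\det\widetilde\G_T$ and $\lmin(\G_T)\le1-w_e$. By \eqref{detbound},
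\[
F\ge(1-w_e)(w_e-2f_e).
\]
If $w_e=1$, then $F=0$, and the same bound holds with $f_e=0$.

By tightness, the squared inner products of any unit vector with the columns of $\sqrt q\,\C$ sum to $q$. So $\E[f_e\mid e\subset T]\le4pq+k^2v\to0$. On $\{Z\ge1\}$, averaging the bound over the large pairs of $T$ gives $F\ge\sum_e(1-w_e)(\frac1{10}\mathbf 1_{Z=1}-2f_e)$. With \eqref{alone},
\begin{equation}\label{step1}
\E[F;Z\ge1]\ge\Big(\frac1{10}-o(1)\Big)\,\E\sum_{e\subset T\text{ large}}(1-w_e).
\end{equation}

\emph{Step 2: supports with no large pair.} Put $M=\E\|\B_T\|_F^2=k(k-1)\alpha v$. On $\{Z=0\}$, \eqref{detbound} gives $F\ge\Delta-\|\B_T\|_F^2$. We claim that
\begin{equation}\label{step2}
\E[\Delta;Z=0]\ge(2-o(1))M .
\end{equation}
Given this, $\E[F;Z=0]\ge(1-o(1))M$. Together with \eqref{step1} and $\E F\le0$, this forces $M=0$ and $w_e=1$ for all large pairs, once $m$ is large. Then all $|g_{ij}|\in\{0,1\}$, so the design is folding, a contradiction.

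It remains to prove \eqref{step2}, and we may assume $\alpha>0$. Put $\kappa=\alpha^{1/4}\to0$ and $\rho_i^2=p\sum_lB_{il}^2$. Then
\begin{equation}\label{rho}
\rho_i\le\sigma,\qquad p\sum_i\rho_i^2\le k^2\alpha v\le2M .
\end{equation}
Call the entry $(i,l)$ \emph{flat} if $|B_{il}|\le\kappa\rho_i$. Let $\mathbf y^i$ be row $i$ of $\B$ with only its flat entries kept, and let $\mathbf y^i_T$ be its restriction to $T$. Define
\[
X=\sum_{i\in T}\|\mathbf y^i_T\|^2,\qquad
Y=\sum_{\substack{i,l\in T\\ (i,l)\text{ not flat}}}|B_{il}|,\qquad
Q_i=(\mathbf y_T^i)^\top\W_T\,\mathbf y_T^i .
\]
Every entry of $\W_T$ is at most $\Delta$ in absolute value, so $\|\B_T\|_F^2\le X+\Delta Y$. Next, test $\W_T+\Delta\I\succeq0$ on the vectors $\mathbf e_i-4k\mathbf y_T^i$ and sum over $i\in T$. This gives
\[
\Delta(1+16kX)\ge8X-16k\sum_{i\in T}Q_i .
\]
So on the event $\mathcal A=\{Z=0,\ 16kX\le1,\ Y\le1/4\}$,
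\begin{equation}\label{onA}
\|\B_T\|_F^2\le\frac\Delta2+2k\sum_{i\in T}|Q_i| .
\end{equation}

\emph{Step 3: the event $\mathcal A$ carries almost all of $M$.} Condition on $e\subset T$, for a pair $e$ that is not large. Split the entries of $\B_T$ according to whether two, one, or none of their indices lie in $e$.

The three classes contribute at most $2\sigma^2$, $4\sigma^2$, and $k^2\alpha v$ to the conditional mean of $X$. Thus $\E[kX\mid e\subset T]\le6k^2v+16\alpha\to0$.

The first class contributes at most $1/5$ to $Y$. By the Cauchy--Schwarz inequality and \eqref{row}, the second has conditional mean at most $4k\sqrt v\to0$. The third has conditional mean at most $p\sum_i\rho_i/\kappa\le\sqrt{k^3\alpha v}/\kappa\le4\alpha^{1/4}\to0$.

With \eqref{alone}, these bounds show that $\Prob(\mathcal A\mid e\subset T)\to1$ uniformly in $e$. Hence
\begin{equation}\label{massA}
\E[\|\B_T\|_F^2;\mathcal A]=(1-o(1))M .
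\end{equation}

\emph{Step 4: the terms $Q_i$ are negligible.} Fix $i$ and write $\mathbf y=\mathbf y^i$, $\rho=\rho_i$, and $c_{ll'}=y_ly_{l'}W_{ll'}$. Put
\[
S_2=\sum_{l,l'}c_{ll'}^2,\qquad S_1=\sum_l\Big(\sum_{l'}c_{ll'}\Big)^2,\qquad S_0=\Big(\sum_{l,l'}c_{ll'}\Big)^2 .
\]
Let $p_h\le p^h$ be the probability that $T$ contains $h$ other given indices, conditioned on $i\in T$. Expanding the square,
\begin{align*}
\E[Q_i^2\mid i\in T]&=2p_2S_2+4p_3(S_1-S_2)+p_4(S_0-4S_1+2S_2)\\
&\le4p^2S_2+4p^3S_1+p^4S_0 .
\end{align*}
We have $\|\mathbf y\|_\infty\le\kappa\rho$ and $p\|\mathbf y\|^2\le\rho^2$. With \eqref{basic} and \eqref{row}, this gives
\[
p^2S_2\le\kappa^2\rho^4\sigma^2,\qquad p^3S_1\le\kappa^2\rho^4\sigma^4,\qquad p^4S_0\le\rho^4\sigma^4 .
\]
So $\E[\,|Q_i|\mid i\in T]\le\rho_i^2(3\kappa\sigma+\sig^{}ma^2)$. By \eqref{rho},
\[
2k\,\E\sum_{i\in T}|Q_i|\le4(12\kappa+k^2v)M=o(M).
\]
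Together with \eqref{onA} and \eqref{massA}, this proves \eqref{step2}.
\end{proof}

\textit{Remark 2:} The threshold in Theorem~\ref{thm:exact} is sharp. Suppose that $m$ divides $N$ and $(1+\varepsilon)k_*\le k=o(\sqrt m)$. Then Lemma~\ref{lem:random}(b) provides a uniform design with loss at most $(1+o(1))\delta$, which is less than $1-P_k$ for large $m$.

\textit{Remark 3:} The two regimes are far apart at moderate sizes. For $m=10^4$ and very large $N$, we have $k_*\approx54$. At $k=300$, folding keeps a fraction $P_k\approx0.01$ of the ideal SNR. A random projection keeps about $(1-\sqrt{k/m})^2\approx0.68$.

\section{Conclusions}

The average SNR problem has two phases, separated by a sparsity level of order $m^{1/3}$. Below it, the best measurements accept rare collisions and are exact otherwise. Above it, they spread the interference evenly over all pairs.

Two cases remain open. We have not found the leading constant for $k<k_*$ when $N/m$ is bounded and not an integer. Also, for $k>2$ we have proved exact optimality of folding only among uniform designs. Among all designs, Theorem~\ref{thm:value} shows that its loss is optimal up to a factor $1+o(1)$.

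\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem:edge}.}

Subtracting a multiple of $\I$, we may assume $\E_iD_{ii}=0$ and $|D_{ii}|\le2k^{1/4}$. Fix $\varepsilon>0$ and put $z=-2\E_i\sqrt{r_i}+\varepsilon$. Call a set $S$ \emph{good} if $\lmin(\HH_S)\ge z+\varepsilon$. Let $f_j$ be the fraction of $j$-sets that are good. It suffices to show that $f_k\to0$.

Suppose instead that $f_k\ge c>0$ along a subsequence. Implied constants below may depend on $c$ and $\varepsilon$. Subsets of good sets are good, so $f_j$ is nonincreasing. Hence some $j$ with $k-\lceil k^{3/4}\rceil\le j<k$ has $f_{j+1}/f_j\ge1-O(k^{-3/4})$.

Let $S$ be a uniformly random good $j$-set, and let $i$ be uniform outside $S$. The law of $(S,i)$ has density at most $1/c$ with respect to the law without the goodness condition. Let $\mathcal A$ be the event that $S^+=S\cup\{i\}$ is good. Counting pairs shows that $\Prob(\mathcal A)=f_{j+1}/f_j$, and that given $\mathcal A$ and $S^+$, the index $i$ is uniform in $S^+$.

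Put $\RR=(\HH_S-z\I)^{-1}$ and $\mathbf b=(B_{li})_{l\in S}$. On $\mathcal A$, put $\RR^+=(\HH_{S^+}-z\I)^{-1}$. Both inverses are positive definite with norm at most $1/\varepsilon$. On $\mathcal A$, the Schur complement formula reads
\begin{equation}\label{schur}
D_{ii}-z=\frac1{R^+_{ii}}+\mathbf b^\top\RR\,\mathbf b .
\end{equation}
We take the expectation of each term on $\mathcal A$.

\emph{The left side.} We have $\E[D_{ii}\mid S]=-\tr\D_S/(N-j)$. A variance bound gives $\E|\tr\D_S|=O(k^{3/4})$. Removing $\mathcal A^c$ changes the expectation by $O(k^{1/4}k^{-3/4})$. So the left side contributes $-z+o(1)$.

\emph{The first term.} By symmetry, it contributes $\E[\frac1{j+1}\sum_{l\in S^+}1/R^+_{ll};\mathcal A]$. The matrix $\RR^+_S-\RR$ is positive semidefinite, has rank at most one, and has norm at most $1/\varepsilon$. So its trace is $O(1)$. Also $1/R_{ll}\le D_{ll}-z=O(k^{1/4})$. Therefore
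\[
\sum_{l\in S}\Big(\frac1{R_{ll}}-\frac1{R^+_{ll}}\Big)\le\sum_{l\in S}\frac{R^+_{ll}-R_{ll}}{R_{ll}^2}=O(k^{1/2}).
\]
The restriction to $\mathcal A$ again costs $o(1)$. Thus the first term contributes at least $\E\frac1j\sum_{l\in S}1/R_{ll}-o(1)$.

\emph{The second term.} We have $\E\|\mathbf b\|^4\le c^{-1}\max_l(r_l^2+k^{1/2}r_l)=O(k^{1/2})$. By the Cauchy--Schwarz inequality, the restriction to $\mathcal A$ costs $O(k^{-1/8})$. Without it,
\[
\E[\mathbf b^\top\RR\,\mathbf b\mid S]=\frac{\tr\big(\RR\,(\B^2)_S\big)-\tr\big(\RR\,\B_S^2\big)}{N-j}.
\]
Since $\E\|\B_S\|_F^2=O(k)$, the subtracted term contributes $O(p)$.

Let $\mathbf E$ be the off-diagonal part of $(\B^2)_S$. As $\|\B\|_F^2\le2N/p$,
\[
\E\|\mathbf E\|_F^2\le c^{-1}p^2\|\B\|^2\|\B\|_F^2=O\big((p\|\B\|)^2N^2/k\big).
\]
Since $|\tr(\RR\mathbf E)|\le\sqrt k\,\|\mathbf E\|_F/\varepsilon$, this part contributes $O(p\|\B\|)=o(1)$. Finally, $(\B^2)_{ll}=Nr_l/k$. So the second term contributes $\E\frac1j\sum_{l\in S}r_lR_{ll}+o(1)$.

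Substituting into \eqref{schur},
\[
-z\ \ge\ \E\,\frac1j\sum_{l\in S}\Big(\frac1{R_{ll}}+r_lR_{ll}\Big)-o(1)\ \ge\ 2\,\E\,\frac1j\sum_{l\in S}\sqrt{r_l}-o(1).
\]
For an unconditioned $j$-set, the last average has mean $\E_i\sqrt{r_i}$ and variance $O(1/j)$. By the density bound, the right side is $2\E_i\sqrt{r_i}-o(1)$. This contradicts the choice of $z$.\hfill$\Box$

\subsection*{B. Proof of Lemma \ref{lem:random}.}

(a) Let $\mathbf Z$ be an $N\times k$ standard Gaussian matrix, with first $m$ rows $\mathbf Z_1$ and remaining rows $\mathbf Z_2$. The columns of $\C$ indexed by $T$ have the law of $\mathbf Z_1(\mathbf Z^\top\mathbf Z)^{-1/2}$. For a unit vector $\mathbf x$, put $a=\|\mathbf Z_1\mathbf x\|/\sqrt m$ and $b=\|\mathbf Z_2\mathbf x\|/\sqrt{N-m}$. With $\gamma=m/N$,
\[
\|\W_T\|=\max_{\mathbf x}\frac{(1-\gamma)\,|a^2-b^2|}{\gamma a^2+(1-\gamma)b^2}.
\]
The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ \cite{ds}. Take $t=m^{1/4}$. Outside the exceptional event, $a$ and $b$ are uniformly $1+o(1)$. That event contributes $o(\delta)$ by the Cauchy--Schwarz inequality, because $\|\W_T\|\le1+\tr\G_T$ and $\E g_{ii}^2\le3$. Thus
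\[
\E\|\W_T\|\le(2+o(1))(1-\gamma)\,\E\max_{\mathbf x}|a-b|+o(\delta).
\]

We use Gordon's comparison theorem \cite{gordon}. Suppose that the centered Gaussian processes $\mathcal X_{st}$ and $\mathcal Y_{st}$ satisfy $\E(\mathcal Y_{st}-\mathcal Y_{s't'})^2\le\E(\mathcal X_{st}-\mathcal X_{s't'})^2$, with equality when $s=s'$. Then $\E\max_s\min_t\mathcal Y_{st}\le\E\max_s\min_t\mathcal X_{st}$.

For unit vectors $\mathbf u$ and $\mathbf w$, the vector $\bm\xi=(\mathbf u/\sqrt m,\mathbf w/\sqrt{N-m})$ has norm $\nu=(m(1-\gamma))^{-1/2}$. Take $s=(\mathbf x,\mathbf w)$, $t=\mathbf u$, and
\[
\mathcal Y=\langle\bm\xi,\mathbf Z\mathbf x\rangle,\qquad \mathcal X=\langle\mathbf g,\bm\xi\rangle+\nu\langle\mathbf h,\mathbf x\rangle,
\]
with independent standard Gaussian vectors $\mathbf g$ and $\mathbf h$. The increment variances differ by $2(\nu^2-\langle\bm\xi,\bm\xi'\rangle)(1-\langle\mathbf x,\mathbf x'\rangle)\ge0$, which vanishes when $s=s'$.

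A standard Gaussian vector in $\mathbb R^n$ has expected norm between $\sqrt{n-1}$ and $\sqrt n$. Hence $\E\max(b-a)\le\nu\sqrt k+1/m$, and likewise for $a-b$. Both maxima are $\nu$-Lipschitz in $\mathbf Z$, so their variances are at most $\nu^2$. Therefore $\E\max|a-b|\le\nu\sqrt k+1/m+2\nu$. The claim follows because $k\to\infty$ and $2(1-\gamma)\nu\sqrt k\le\delta$.

(b) Fix $T$, and reveal its unit columns $\mathbf a_1,\dots,\mathbf a_k$ in order. We may write $\mathbf a_l=\mathbf P_l\mathbf g_l/\|\mathbf P_l\mathbf g_l\|$. Here $\mathbf g_l$ is a new standard Gaussian vector, and $\mathbf P_l$ projects onto the orthogonal complement of the earlier columns from the same basis.

Let $\A_l$ consist of the earlier columns from the other bases. The matrix $\mathbf S_l=\A_l^\top\mathbf P_l\A_l$ is a Schur complement in a principal submatrix of $\G_T$. It is therefore almost surely invertible, and $\|\mathbf S_l^{1/2}-\I\|\le\|\W_T\|$. The vector $\bm\gamma_l=\mathbf S_l^{-1/2}\A_l^\top\mathbf P_l\mathbf g_l$ is standard Gaussian given the past, so these vectors are independent. They satisfy
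\[
\A_l^\top\mathbf a_l=\mathbf S_l^{1/2}\bm\gamma_l/\|\mathbf P_l\mathbf g_l\| .
\]

Arrange the $\bm\gamma_l$ in a symmetric matrix $\bm\Gamma$, with zeros for pairs from the same basis. By Gaussian concentration, $\|\bm\Gamma\|_F\le2k$ and $\max_l\big|\|\mathbf P_l\mathbf g_l\|-\sqrt m\big|\le2\sqrt k$, except with probability $O(ke^{-k/4})$. The exception contributes $o(\delta)$, since $\|\W_T\|\le k$ and $k\ge m^{1/3}$. Outside it,
\[
\|\W_T-\bm\Gamma/\sqrt m\|_F=O(k/\sqrt m)\,(\|\W_T\|+\delta),
\]
and so $\|\W_T\|\le(1+o(1))\|\bm\Gamma\|/\sqrt m+o(\delta)$.

By \cite[Theorem 1.1]{bvh}, a symmetric $k\times k$ matrix whose nonzero entries are independent standard Gaussians, at most $n$ in each row, has expected norm at most $2(1+\varepsilon)\sqrt n+O_\varepsilon(\sqrt{\log k})$ for every $\varepsilon>0$. Here $n\le k-\min_hk_h$, where $k_h$ counts the elements of $T$ in basis $h$. Since $\sum_h\operatorname{Var}k_h\le k$, we have $\E n\le k(1-1/q)+\sqrt k$. As $(1-1/q)/m\le v$, the claim follows.\hfill$\Box$

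\end{document}
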